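# Model averaging by cross-validation under arbitrary dependence: minimax rates for conditional prediction with stable candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model averaging by cross-validation (MACV) for predicting each of $n$ responses from the others, with no independence, mixing or exchangeability condition. Suppose that the loss is smooth and strongly convex, that the $S$ candidates make bounded predictions, and that hiding one response changes the remaining predictions of each candidate by at most $K\ge2$ in total. We determine the minimax regret over all joint distributions, up to constants. It is $(K^2nS)^{1/3}$ for $S\le(n/K)^{1/2}$, and we also find its order for every larger $S$. A penalized MACV attains this rate. Ordinary MACV is asymptotically optimal whenever the oracle risk is of larger order than the rate, and for squared loss no weight choice has a smaller threshold. For fixed $S$, the threshold $n^{1/3}$ extends to nonsmooth convex losses such as the check loss, under curvature of the conditional risk and a moment bound on the influence. For squared loss and affine candidates with bounded spectral norms, which include jackknife model averaging with leverages bounded away from one, the threshold falls to $S$. This last result requires only that the conditional variances be bounded below and the conditional eighth central moments be bounded above.

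## 1 Introduction

Since Hansen (2007) and Hansen and Racine (2012), the main justification for a weight choice criterion has been asymptotic optimality: the selected weights predict as well as the best infeasible ones. Such results are available for dependent errors (Zhang, Wan and Zou, 2013), quantile regression (Lu and Su, 2015) and high-dimensional models (Wan, Fang and Jiang, 2025), among other settings.

Yu, Zhang and Liang (2024) proposed one procedure, MACV, to replace these separate constructions. It allows a general loss, and it leaves out a single observation or subject even when the data are dependent. Conditional prediction of spatial data is one of their applications. Their optimality theorem bounds the covariance matrix of the losses and, for divergent $S$, imposes a mixing condition. It also requires the approximation error of every average, summed over the sample, to be of larger order than $n^{1/2}$.

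The purpose of their framework is to have a method that works whatever the data structure. This raises a basic question. How well can models be averaged when nothing is known about the dependence, and does cross-validation achieve it? There are three difficulties.

(a) *Without weak dependence there is no law of large numbers. The criterion need not be close to its expectation, so uniform convergence arguments are unavailable.*

(b) *The response to be predicted enters the other terms of the criterion, because the candidates are fitted to the data.*

(c) *The classical rates of aggregation (Tsybakov, 2003) concern independent data and nonrandom candidates. They do not tell us what rate to expect.*

We answer the question for the prediction of held-out responses from the remaining data. Our contributions are as follows.

(i) *For fixed $S$ and a convex loss with curved conditional risk, MACV is asymptotically optimal once the oracle risk is of larger order than $n^{1/3}$. Mixing is replaced by a moment bound on the influence of one observation (Theorem 1).*

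(ii) *For a smooth strongly convex loss and bounded candidates of total influence at most $K$, we find the minimax regret over all joint distributions for every $n$, $S$ and $K$. It is also the exact threshold for asymptotic optimality, and MACV attains this threshold without tuning (Theorems 2 and 3). The lower bound holds for squared and absolute loss.*

(iii) *For squared loss and affine candidates with bounded spectral norms, under conditional moment bounds, the threshold is $S$. This cannot be improved even for independent Gaussian data (Theorem 4).*

The closest distribution-free results are leave-one-out inequalities for a fixed class of predictors (Forster and Warmuth, 2002; Høgsgaard, Rebeschini and Wegel, 2026; Gao and Qian, 2026). There the predictors being combined do not depend on the responses, so difficulty (b) and the cube-root rate do not arise. Our comparison of full and deleted criteria follows these works and the stability arguments of Bousquet and Elisseeff (2002) and Koren and Levy (2015). Chatterjee (2007) resampled one coordinate to analyze pseudolikelihood in spin glasses without mixing. We use that device for (iii), without a model for the joint distribution. For independent errors, related results on combining affine estimators include Leung and Barron (2006) and Bellec (2018). Zhang (2021) and Peng (2025) prove optimality of non-nested Mallows averaging, under independence and fourth moments, when the oracle risk is of larger order than $S^2$.

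Section 2 gives the setup. Sections 3 and 4 treat fixed and divergent $S$, Section 5 treats affine candidates, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Model averaging based on CV for dependent data

Let $Y=(Y_1,\dots,Y_n)^\top$ have any joint distribution, and regard covariates as nonrandom. To predict $Y_i$ we hide a nonrandom set of sites $B_i\ni i$. Leave-one-out CV has $B_i=\{i\}$. In leave-subject-out CV, $B_i$ is the subject containing $i$. Put $\mathcal F_i=\sigma(Y_j:j\notin B_i)$.

There are $S\ge2$ candidates. Candidate $s$ supplies an $\mathcal F_i$-measurable prediction $f_{s,i}$ in an interval $\mathcal A$. For $w$ in $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, write $f_i(w)=\sum_sw_sf_{s,i}$. The loss $\ell(y,a)\ge0$ is continuous and convex in $a\in\mathcal A$, and $\mathbb E\ell(Y_i,f_{s,i})<\infty$. The MACV weights are
$$\hat w\in\arg\min_{\mathcal W}\mathcal C_n,\qquad \mathcal C_n(w)=\sum_{i=1}^n\ell\{Y_i,f_i(w)\}.$$

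If the responses in $B_i$ are actually unobserved, MACV has to be run on the remaining sites. Let $f^{[-i]}_{s,j}\in\mathcal A$, $j\notin B_i$, be the predictions used for this purpose. They are normally fitted without $B_i\cup B_j$, but we need only that they be $\mathcal F_i$-measurable. Define
$$\hat w_i\in\arg\min_{\mathcal W}\mathcal C_{n,i},\qquad \mathcal C_{n,i}(w)=\sum_{j\notin B_i}\ell\Big(Y_j,\sum_sw_sf^{[-i]}_{s,j}\Big).$$
Any measurable choice of minimizers is allowed.

Let $Q_i(a)=\mathbb E\{\ell(Y_i,a)\mid\mathcal F_i\}$ have minimizer $f_{0,i}\in\mathcal A$, and put $r_i(a)=Q_i(a)-Q_i(f_{0,i})$. The oracle risk and the two risks of MACV are
$$\xi_n=\inf_{w\in\mathcal W}\sum_i\mathbb Er_i\{f_i(w)\},\qquad \mathcal R_{\rm full}=\sum_i\mathbb Er_i\{f_i(\hat w)\},\qquad \mathcal R_{\rm out}=\sum_i\mathbb Er_i\{f_i(\hat w_i)\}.$$
Thus $\mathcal R_{\rm full}$ is the excess risk in predicting a fresh draw $Y_i^0$ from the law of $Y_i$ given $\mathcal F_i$, and $\mathcal R_{\rm out}$ is the excess risk in predicting the hidden $Y_i$ itself. Both include the randomness of the weights. A procedure with risk $\mathcal R$ has *regret* $\mathcal R-\xi_n$. It is *asymptotically optimal* if $\limsup\mathcal R/\xi_n\le1$.

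Throughout, $\mu$ and $L$ are positive constants. The generic constant $C$ depends only on them, and $a\lesssim b$ means $a\le Cb$.

**Assumption 1.** Almost surely, each $Q_i$ is differentiable on $\mathcal A$, $Q_i'(f_{0,i})=0$, and $\mu\le\{Q_i'(a)-Q_i'(b)\}/(a-b)\le L$ for $a\ne b$.

This assumption concerns one conditional distribution at a time. For squared loss with responses in $\mathcal A$, it holds for every joint distribution with finite variances. In place of a mixing coefficient we use a property of the candidates.

**Definition 1.** The *total influence* of site $i$ is
$$K_i=|B_i|+\max_s\sum_{j\notin B_i}\big|f^{[-i]}_{s,j}-f_{s,j}\big|.$$

Unlike a mixing coefficient, $K_i$ can be computed from the sample.

**Example 1 (longitudinal binary data).** For the Bernoulli quasi-likelihood, Assumption 1 holds if $\mathcal A$ is a closed subinterval of $(0,1)$ that contains the true conditional probabilities. Suppose that the cluster sizes, covariates and dimensions are bounded, and that deleting a further subject moves each logistic coefficient estimate by $O(1/n)$. Then $K_i=O(1)$. The subjects may be dependent.

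**Example 2 (spatial prediction).** Let $|Y_i|\le1$ and $B_i=\{i\}$, with sites in the plane and no ties among their distances. Let candidate $s$ apply a 1-Lipschitz function to the mean of the $k_s\le n-2$ nearest available responses. A site is among the $k_s$ nearest neighbors of at most $6k_s$ others, and hiding it changes each of their means by at most $2/k_s$. Hence $K_i\le13$ for all data and all $k_s$.

**Example 3 (quantile regression).** For the check loss, Assumption 1 holds if $\mathcal A$ contains the conditional quantile and the conditional density lies in $[\mu,L]$ on $\mathcal A$. With $B_i=\{i\}$, covariates of bounded norm and a ridge penalty $n\kappa\|\beta\|^2$, linear quantile regression truncated to $\mathcal A$ has $K_i=O(1+1/\kappa)$ for all data (Bousquet and Elisseeff, 2002).

## 3 Asymptotic properties for fixed $S$

Define
$$\Delta_i=\max_{\mathcal W}(\mathcal C_n-\mathcal C_{n,i})-\min_{\mathcal W}(\mathcal C_n-\mathcal C_{n,i}).$$
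Let the random variable $M_i$ bound both the length of $[\min_sf_{s,i},\max_sf_{s,i}]$ and the Lipschitz constant of $\ell(Y_i,\cdot)$ on that interval. Let $\Gamma_n>0$ satisfy $\Gamma_n\ge\sum_i\mathbb E(M_i^2\Delta_i^2)$.

**Theorem 1 (general convex loss).** *Under Assumption 1,*
$$\max(\mathcal R_{\rm full},\mathcal R_{\rm out})^{1/2}\le\xi_n^{1/2}+CS^{4/3}\Gamma_n^{1/6}.$$
*In particular, if $S$ is fixed, $\Gamma_n=O(n)$ and $\xi_n/n^{1/3}\to\infty$, then MACV is asymptotically optimal for both risks.*

The theorem allows unbounded responses and a nondifferentiable loss. It does not require the candidates to have limits, and $\xi_n$ includes their estimation error. If $\mathcal A=[-1,1]$ and the loss is $L$-Lipschitz, then
$$\Delta_i\le2LK_i,\tag{1}$$
so we can take $\Gamma_n=O(n)$ whenever $\sum_i\mathbb EK_i^2=O(n)$. Theorem 3 shows that the exponent $1/3$ cannot be lowered, for the mean or for the median.

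## 4 Asymptotic properties with divergent $S$

### 4.1 Upper bounds

**Assumption 2.** $\mathcal A=[-1,1]$. For every possible response $y$, the first three derivatives of $\ell(y,\cdot)$ exist and are bounded by $L$ in absolute value, and $\ell''(y,\cdot)\ge\mu$.

After rescaling, this covers squared loss with bounded responses and the loss in Example 1. Fix $K\in[2,n]$, and put $x=(n/K)^{1/2}$, $N_K=\#\{i:K_i>K\}$ and
$$\psi_n=\begin{cases}(K^2nS)^{1/3},&S\le x,\\[2pt] \min\big[n,\{Kn\log(eS/x)\}^{1/2}\big],&S>x.\end{cases}\tag{2}$$

We also define a penalized MACV. Let $\nu=S$ if $S\le x$, and $\nu=x\{\log(eS/x)\}^{-3/2}$ otherwise. Put
$$\lambda=(K^2n\nu)^{1/3},\qquad \varphi(u)=-2\int_0^u\log\{1+(\nu t)^{-1/2}\}\,dt,\qquad\Phi(w)=\sum_s\varphi(w_s),$$
and let $\tilde w_i$ minimize $\mathcal C_{n,i}+\lambda\Phi$ over $\mathcal W$.

The penalty shrinks toward equal weights. Its curvature is that of the entropy for weights below $1/\nu$. For larger weights it is that of the square-root potential used in bandit problems (Audibert and Bubeck, 2009). This combination avoids an extra logarithmic factor in the rate.

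**Theorem 2 (oracle inequalities).** *Let Assumption 2 hold.*

*(i) For every realization of the data,*
$$\sum_i\ell\{Y_i,f_i(\tilde w_i)\}\le\min_{w\in\mathcal W}\mathcal C_n(w)+C(\psi_n+N_K).$$
*Consequently, under every joint distribution,*
$$\sum_i\mathbb Er_i\{f_i(\tilde w_i)\}\le\xi_n+C(\psi_n+\mathbb EN_K).$$

*(ii) If Assumption 1 also holds, ordinary MACV satisfies*
$$\mathcal R_{\rm full}^{1/2}\le\xi_n^{1/2}+C(\psi_n+\mathbb EN_K)^{1/2},\qquad \mathcal R_{\rm out}^{1/2}\le\xi_n^{1/2}+C(\psi_n+KS+\mathbb EN_K)^{1/2}.$$

Ordinary MACV does not use $K$, so (ii) holds for all $K$ at once. The term $KS$ is at most $\psi_n$ when $S\le x$.

### 4.2 The minimax lower bound

A *prediction rule* is a collection $\hat f_1,\dots,\hat f_n$ of $\mathcal A$-valued functions of the whole vector $Y$. It may be tailored to the candidates. It is an *averaging rule* if each $\hat f_i$ lies in the convex hull of $f_{1,i},\dots,f_{S,i}$. All the procedures above are averaging rules.

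**Theorem 3 (lower bound).** *Consider squared or absolute loss, with responses in $\mathcal A=[-1,1]$ and $B_i=\{i\}$. Let $S\ge2$, $2\le K\le n$ and $0\le\xi\le n/216$. There exist $S$ candidates with $K_i\le K$ for all $i$ and all data, and a finite family $\mathcal P$ of distributions, with the following properties. Every member of $\mathcal P$ satisfies Assumption 1 with $(\mu,L)=(2/3,4)$ and has $\xi_n=\xi$. For an absolute constant $c>0$, every averaging rule satisfies*
$$\max_{P\in\mathcal P}\sum_i\mathbb E_Pr_i(\hat f_i)\ge\xi+c\psi_n.$$
*When $\xi=0$, this holds for every prediction rule.*

Theorems 2 and 3 together give the following statement.

**Corollary 1 (minimax rate and optimality threshold).** *Consider squared loss with $\mathcal A=[-1,1]$ and $B_i=\{i\}$. Let the joint distribution range over all distributions on $[-1,1]^n$, and the candidates over all sets of $S$ candidates with $\max_iK_i\le K$.*

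*(i) The minimax regret lies between two absolute constant multiples of $\psi_n$.*

*(ii) Let $0<t_n\le n/216$. Some averaging rule is asymptotically optimal, uniformly over the problems with $\xi_n\ge t_n$, if and only if $t_n/\psi_n\to\infty$. In that case the rule $f_i(\hat w)$ has this property.*

For independent data and nonrandom candidates, the corresponding rate is $S$ for $S\le n^{1/2}$ and $\{n\log(eS/n^{1/2})\}^{1/2}$ for larger $S$ (Tsybakov, 2003). With bounded $K$, arbitrary dependence and fitted candidates therefore raise $S$ to $(nS)^{1/3}$, and they cost only a constant factor once $S\ge n^{1/2}$. Some stability is necessary: by (2), the minimax regret is $o(n)$ if and only if $K\log S=o(n)$.

The cube root arises as follows. Divide the sites into blocks of size $m$, and bias the parity of the signs in each block by $\pm\theta$. A candidate that exploits the bias has total influence about $m\theta$. A wrong guess of its direction costs about $n\theta^2$, but the data contain only $n/m$ informative bits. Setting $m\theta\asymp K$ and $n\theta^2/m\asymp1$ gives $n\theta^2\asymp(K^2n)^{1/3}$. Parity was used earlier by Ordentlich (2013), as an obstruction to choosing between denoisers.

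## 5 A smaller threshold for affine candidates

The candidates in Theorem 3 are nonlinear in the responses. We now show that the cube-root cost disappears for affine candidates. Take squared loss, $\mathcal A=\mathbb R$ and $B_i=\{i\}$. Let $Y$ be square integrable, and put $\varepsilon_i=Y_i-\mathbb E(Y_i\mid\mathcal F_i)$.

**Assumption 3.** (i) $(f_{s,1},\dots,f_{s,n})^\top=b_s+A_sY$, where $b_s$ and $A_s$ are nonrandom, and $A_s$ has zero diagonal and spectral norm at most $L$. (ii) Almost surely, $\mathbb E(\varepsilon_i^2\mid\mathcal F_i)\ge\mu$ and $\mathbb E(\varepsilon_i^8\mid\mathcal F_i)\le L$ for every $i$.

For least squares or ridge regression with hat matrix $P_s$, the delete-one predictions have $A_s=(I-\operatorname{diag}P_s)^{-1}(P_s-\operatorname{diag}P_s)$. Part (i) thus covers jackknife model averaging, nested or not, whenever the leverages are bounded away from one. It also covers spatial autoregressive predictors $X_s\beta_s+\rho_sW_sY$ with given parameters and $\|\rho_sW_s\|\le L$.

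Part (ii) holds for every nondegenerate Gaussian vector whose precision matrix has diagonal entries between two positive constants. It also holds for Ising models with bounded local fields at any fixed temperature. It places no restriction on the form of the conditional means.

**Theorem 4 (affine candidates).** *Under Assumption 3,*
$$\mathcal R_{\rm full}^{1/2}\le\xi_n^{1/2}+C\{S+(S\xi_n)^{1/2}\}^{1/2},\qquad \mathcal R_{\rm out}^{1/2}\le\mathcal R_{\rm full}^{1/2}+\big(S\,\mathbb E\max_i\Delta_i\big)^{1/2}.$$
*In particular, $\limsup\mathcal R_{\rm full}/\xi_n\le1$ whenever $\xi_n/S\to\infty$.*

The threshold $S$ cannot be improved when $S\le n$. To see this, let $Y\sim N(\theta,I)$ with $\theta_1,\dots,\theta_{S-1}\in\{-1,1\}$, $\theta_S=\xi^{1/2}$ and all other means zero. Take as candidates the vertices of a simplex in the first $S-1$ coordinates that contains $[-1,1]^{S-1}$. Then $\xi_n=\xi$. Under the uniform prior on the signs, every averaging rule has Bayes risk at least $\xi+c(S-1)$, where $c>0$ is the mean posterior variance of one sign.

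## 6 Discussions

For predicting held-out responses, cross-validation does not need weak dependence. Over the class in Corollary 1, the attainable accuracy is determined by $n$, $S$ and the total influence of the candidates, and ordinary MACV is asymptotically optimal uniformly whenever any averaging rule is.

Our risk is conditional on the observed sites. Under dependence it differs from the risk of predicting an independent copy of the whole sample, which Yu, Zhang and Liang (2024) also consider. Our results make no claim about that risk or about extrapolation to a distant region. We also do not know the best power of $S$ in Theorem 1, or how far Theorem 4 extends to candidates that are nonlinear in the responses.

## Supplementary Materials

### S.1 Preliminary results

Under Assumption 1, $r_i(a)\ge\mu(a-f_{0,i})^2/2$ and $|r_i'(a)|\le L|a-f_{0,i}|$. So $r_i^{1/2}$ is Lipschitz with constant $L/(2\mu)^{1/2}$. By Minkowski's inequality, for any random $a_i,b_i\in\mathcal A$,
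$$\Big\{\sum_i\mathbb Er_i(a_i)\Big\}^{1/2}\le\Big\{\sum_i\mathbb Er_i(b_i)\Big\}^{1/2}+C\Big\{\sum_i\mathbb E(a_i-b_i)^2\Big\}^{1/2}.\tag{S.1}$$
Conditioning on $\mathcal F_i$ term by term also gives
$$\mathbb E\min_{\mathcal W}\mathcal C_n\le\xi_n+\sum_i\mathbb E\ell(Y_i,f_{0,i}).\tag{S.2}$$

Let $G$ be the $n\times S$ matrix with rows $g_i^\top=(f_{1,i},\dots,f_{S,i})$. Let $h_i$ be the diagonal entries of the projection onto its column space. Then $\sum_ih_i\le S$ and $(g_i^\top u)^2\le h_i\|Gu\|^2$. If $\ell''\ge\mu$, the first-order condition for $\hat w$ and the bound $\mathcal C_n(\hat w_i)-\mathcal C_n(\hat w)\le\Delta_i$ give, for $w\in\mathcal W$,
$$\|G(w-\hat w)\|^2\le\frac2\mu\{\mathcal C_n(w)-\mathcal C_n(\hat w)\},\qquad\{f_i(\hat w_i)-f_i(\hat w)\}^2\le\frac2\mu h_i\Delta_i.\tag{S.3}$$
For squared loss the factor $2/\mu$ can be replaced by 1.

Densities on $\mathcal W$ are taken with respect to Lebesgue measure in dimension $k=S-1$. The first lemma collects two standard facts. Its second part uses the star-unimodal representation of Olshen and Savage (1970).

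**Lemma S.1.** *Let $F$ be continuous and convex on $\mathcal W$ with minimizer $w^\circ$, and let $p\propto e^{-\eta F}$ with $\eta>0$. Then*

*(a) $\mathbb E_pF\le F(w^\circ)+S/\eta$;*

*(b) $\mathbb E_p\{g(w)-g(w^\circ)\}^2\le S^2\operatorname{var}_pg$ for every linear function $g$.*

*Proof.* Let $Z(\eta)=\int_{\mathcal W}e^{-\eta\{F-F(w^\circ)\}}$. Shrinking $\mathcal W$ toward $w^\circ$ and using convexity gives $Z(\eta)\ge t^kZ(t\eta)$ for $0<t\le1$, with equality at $t=1$. Differentiating there gives (a).

For (b), use polar coordinates about $w^\circ$. Given the direction, the radius $\rho$ has density proportional to $\rho^{k-1}$ times a nonincreasing function. This is a mixture over $b$ of densities proportional to $\rho^{k-1}$ on $[0,b]$. Each of these has $\operatorname{var}\rho=\mathbb E\rho^2/(k+1)^2$. Condition on the direction and on $b$, and apply the law of total variance. ∎

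We use the following published fact (Carbery and Wright, 2001). Under any log-concave probability measure, in any dimension, a polynomial $P$ of degree at most two satisfies $\|P\|_3\le c_0\|P\|_2$, where $c_0$ is an absolute constant.

**Lemma S.2.** *Let $p_0,p_1$ be positive log-concave densities on $\mathcal W$ such that $P=\log(p_1/p_0)$ is a polynomial of degree at most two. Then*
$$\|p_0^{1/2}-p_1^{1/2}\|_2\lesssim\min\{\operatorname{sd}_{p_0}(P),\operatorname{sd}_{p_1}(P)\}.$$

*Proof.* Assume that $P$ is nonconstant. The densities $p_t\propto p_0^{1-t}p_1^t$ are log-concave. Put $s(t)=\operatorname{sd}_{p_t}(P)$. The derivative of $s^2$ is the third central moment of $P$, so $|(1/s)'|\le c_0^3/2$.

If $s(0)\le c_0^{-3}$, it follows that $s\le2s(0)$ on $[0,1]$. Since $\|\partial_tp_t^{1/2}\|_2=s(t)/2$, the distance is then at most $s(0)$. Otherwise the distance is at most $\sqrt2\le\sqrt2c_0^3s(0)$. The bound with $s(1)$ follows by symmetry. ∎

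### S.2 Proof of Theorem 1

Put $\eta=(S/\Gamma_n)^{1/3}$ and $\gamma=S/\eta=\eta^2\Gamma_n=(S^2\Gamma_n)^{1/3}$. Let $p\propto e^{-\eta\mathcal C_n}$ and $p_i\propto e^{-\eta\mathcal C_{n,i}}$. Denote the mean and variance of $f_i(w)$ under $p_i$ by $\bar f_i$ and $v_i^2$, and put $V=\sum_i\mathbb Ev_i^2$. We have $V<\infty$, because $\mathbb E(f_{s,i}-f_{0,i})^2\lesssim\mathbb Er_i(f_{s,i})<\infty$.

The ratio $p/p_i$ lies in $[e^{-\eta\Delta_i},e^{\eta\Delta_i}]$. Hence, if $h$ is 1-Lipschitz on the range of $f_i(\cdot)$,
$$|\mathbb E_ph(f_i)-\mathbb E_{p_i}h(f_i)|\le2\eta\Delta_iv_i+\eta^2\Delta_i^2M_i.\tag{S.4}$$
Indeed, the difference equals $\mathbb E_{p_i}[(p/p_i-1)\{h(f_i)-h(\bar f_i)\}]$, which is at most $2\eta\Delta_iv_i$ in absolute value if $\eta\Delta_i\le1$. In all cases it is at most $M_i$.

Define
$$T_1=\sum_i\mathbb E\,\mathbb E_{p_i}\ell\{Y_i,f_i(w)\},\qquad T_2=\sum_i\mathbb E\ell(Y_i,\bar f_i),\qquad\beta=2(\gamma V)^{1/2}+\gamma.$$
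Apply (S.4) first with $h=\ell(Y_i,\cdot)/M_i$ and then with $h$ the identity. The Cauchy–Schwarz inequality and Lemma S.1(a) give
$$T_1\le\mathbb E\,\mathbb E_p\mathcal C_n+\beta\le\mathbb E\min\mathcal C_n+\gamma+\beta,\qquad T_2\ge\mathbb E\,\mathcal C_n(\mathbb E_pw)-\beta\ge\mathbb E\min\mathcal C_n-\beta.$$

Since $p_i$ is $\mathcal F_i$-measurable and $Q_i$ is $\mu$-strongly convex, $T_1-T_2\ge\mu V/2$. Therefore $\mu V/2\le3\gamma+4(\gamma V)^{1/2}$, which gives $V\lesssim\gamma$ and $\beta\lesssim\gamma$. By (S.2),
$$\sum_i\mathbb E\,\mathbb E_{p_i}r_i\{f_i(w)\}\le\xi_n+C\gamma.\tag{S.5}$$

It remains to pass from random weights to the minimizers. Lemma S.1(b) gives $\mathbb E_{p_i}\{f_i(w)-f_i(\hat w_i)\}^2\le S^2v_i^2$. If $\eta\Delta_i\le1$, the same lemma applied to $p$ gives
$$\mathbb E_{p_i}\{f_i(w)-f_i(\hat w)\}^2\le eS^2\operatorname{var}_pf_i\le e^2S^2v_i^2.$$
If $\eta\Delta_i>1$, the left side is at most $\eta^2\Delta_i^2M_i^2$. For both minimizers, the expected sum of these squared distances is thus at most $CS^2\gamma$. Now use (S.1) and (S.5), with $b_i=f_i(w)$ and $w$ drawn from $p_i$. ∎

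### S.3 Proof of Theorem 2

Since $\nu\le x$, we have $K\nu\le\lambda$ and $\lambda\nu\le n$. Direct calculation gives
$$\varphi''(t)=\frac1{t\{1+(\nu t)^{1/2}\}},\qquad\varphi'(0+)=-\infty.$$
By Jensen's inequality, $0\ge\Phi\ge S\varphi(1/S)\ge-2\log\{1+2(S/\nu)^{1/2}\}$ on $\mathcal W$.

In this proof $w$ denotes the minimizer of $F=\mathcal C_n+\lambda\Phi$. Then
$$\mathcal C_n(w)-\mathcal C_n(\hat w)\lesssim\lambda\log(e+S/\nu).\tag{S.6}$$
Put $u_i=\tilde w_i-w$ and $\tau=\min(S,n/\lambda)$. We shall prove that
$$\sum_{i:K_i\le K}|g_i^\top u_i|\lesssim\lambda+K(n\tau/\lambda)^{1/2}.\tag{S.7}$$

Fix $i$ with $K_i\le K$, and write $u=u_i$. Differentiating term by term shows that $\|\nabla(\mathcal C_n-\mathcal C_{n,i})\|_\infty\le2LK$ on $\mathcal W$. Both $w$ and $\tilde w_i$ have positive coordinates, because $\varphi'(0+)=-\infty$. Their first-order conditions give, for some scalar $a_i$,
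$$\nabla F(w+u)-\nabla F(w)=v_i+a_i\mathbf 1,\qquad\|v_i\|_\infty\le2LK,\tag{S.8}$$
where $v_i=\nabla(\mathcal C_n-\mathcal C_{n,i})(\tilde w_i)$.

*Step 1: a first bound.* Let $\omega_s=\max(w_s,w_s+u_s)$ and
$$\mathcal E=\|Gu\|^2+\lambda\sum_s\varphi''(\omega_s)u_s^2.$$
Multiply (S.8) by $u^\top$. Since $\mathbf 1^\top u=0$ and $\varphi''$ is decreasing, $\mathcal E\lesssim K\|u\|_1$. Since $\sum_s\omega_s\le2$, the Cauchy–Schwarz inequality gives $\|u\|_1^2\le2(1+\nu^{1/2})\mathcal E/\lambda$. Hence
$$\mathcal E\lesssim K^2(1+\nu^{1/2})/\lambda,\qquad\|u\|_1\lesssim K(1+\nu^{1/2})/\lambda.\tag{S.9}$$

Let $\nu_0\ge1$ be a constant, to be chosen in Step 2. If $\nu\le\nu_0$, then $|g_i^\top u|\lesssim\min\{K/\lambda,K(h_i/\lambda)^{1/2}\}$, and summing proves (S.7). From now on assume $\nu>\nu_0$.

*Step 2: every weight has a small relative change.* We have
$$\|\nabla\mathcal C_n(w+u)-\nabla\mathcal C_n(w)\|_\infty\le L\|Gu\|_1\le L(n\mathcal E)^{1/2}.$$
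Because $\mathbf 1^\top u=0$, the numbers $\varphi'(w_s+u_s)-\varphi'(w_s)$ include a nonnegative one and a nonpositive one. Subtracting coordinates of (S.8) therefore gives
$$\max_s|\varphi'(w_s+u_s)-\varphi'(w_s)|\lesssim\{K+(n\mathcal E)^{1/2}\}/\lambda\lesssim\nu^{-1/4}.$$
The last step uses (S.9), $K\nu\le\lambda$ and $\lambda^3=K^2n\nu$.

Let $\alpha_s=\min(w_s,w_s+u_s)$. If $\alpha_s\le1/\nu$, then $\varphi''\ge1/(5\alpha_s)$ on $[\alpha_s,2\alpha_s]$, so $\min(|u_s|/\alpha_s,1)\lesssim\nu^{-1/4}$. If $\alpha_s>1/\nu$, then $\omega_s^2\varphi''(\omega_s)\ge1/(2\nu)$, so
$$(u_s/\omega_s)^2\le2\nu\mathcal E/\lambda\lesssim\nu^{3/2}K^2/\lambda^2\le\nu^{-1/2}.$$
None of these constants depends on $\nu_0$. Taking $\nu_0$ large, we obtain
$$\rho:=\max_s|u_s|/w_s\le C\nu^{-1/4}\le1/2.$$

*Step 3: a linearization common to all sites.* Let $J=\nabla^2F(w)$ and $\Lambda=\lambda\operatorname{diag}\{\varphi''(w_s)\}$, so that $J\succeq\mu G^\top G+\Lambda$. Since $\|Gu\|_\infty\le\|u\|_1\le\rho$, Assumption 2 and the formula for $\varphi''$ give
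$$-C\rho J\preceq\nabla^2F(w+tu)-J\preceq C\rho J,\qquad0\le t\le1.$$
The left side of (S.8) thus equals $Ju+\zeta_i$, where
$$\zeta_i^\top J^{-1}\zeta_i\lesssim\rho^2u^\top Ju\lesssim\rho^2\mathcal E\lesssim K^2/\lambda.$$

Define
$$H=J^{-1}-\frac{J^{-1}\mathbf 1\mathbf 1^\top J^{-1}}{\mathbf 1^\top J^{-1}\mathbf 1}.$$
This matrix does not depend on $i$. It satisfies $H\mathbf 1=0$, $HJu=u$, $HJH=H$ and $0\preceq H\preceq J^{-1}\preceq\Lambda^{-1}$. Hence $u_i=H(v_i-\zeta_i)$.

*Step 4: summation over sites.* Let $\mathcal I=\{s:w_s>1/\nu\}$, so that $|\mathcal I|\le\nu$. Write $v_i-\zeta_i=v_i^{\mathcal I}+y_i$, where $v_i^{\mathcal I}$ keeps the coordinates of $v_i$ in $\mathcal I$ and is zero elsewhere. For $s\in\mathcal I$ and the unit vector $\mathbf e_s$,
$$\mu\|GH\mathbf e_s\|^2\le H_{ss}\le\Lambda_{ss}^{-1}\le2\nu^{1/2}w_s^{3/2}/\lambda.$$
Hölder's inequality gives $\sum_{s\in\mathcal I}w_s^{3/4}\le\nu^{1/4}$. Therefore
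$$\sum_{i:K_i\le K}|g_i^\top Hv_i^{\mathcal I}|\le2LKn^{1/2}\sum_{s\in\mathcal I}\|GH\mathbf e_s\|\lesssim K(n\nu/\lambda)^{1/2}=\lambda.$$

For $s\notin\mathcal I$ we have $\Lambda_{ss}^{-1}\le2w_s/\lambda$. Together with Step 3 this gives $y_i^\top Hy_i\lesssim K^2/\lambda$, and so
$$\sum_{i:K_i\le K}|g_i^\top Hy_i|\lesssim K\{n\operatorname{tr}(GHG^\top)/\lambda\}^{1/2}.$$

The matrix $GHG^\top$ has rank at most $S$ and norm at most $1/\mu$, so its trace is at most $S/\mu$. For a second bound, let $\Pi$ project onto the span of the columns of $G$ indexed by $\mathcal I$. Then
$$\operatorname{tr}(GHG^\top)\le\frac{|\mathcal I|}\mu+\operatorname{tr}\{(I-\Pi)G\Lambda^{-1}G^\top(I-\Pi)\}\le\frac\nu\mu+\frac{2n}\lambda\lesssim\frac n\lambda.$$
This proves (S.7).

*Step 5: conclusion.* If $S\le x$, the right sides of (S.6) and (S.7) are at most $C\lambda=C\psi_n$. If $S>x$, put $l=\log(eS/x)$. Then $\lambda=(Kn/l)^{1/2}$ and $\log(e+S/\nu)\lesssim l$, so both right sides are at most $C(Knl)^{1/2}$. Both left sides are always at most $Cn$. Consequently
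$$\mathcal C_n(w)-\mathcal C_n(\hat w)\lesssim\psi_n,\qquad\sum_{i=1}^n|f_i(\tilde w_i)-f_i(w)|\lesssim\psi_n+N_K.\tag{S.10}$$
The loss is Lipschitz, so the first claim of (i) follows. The second follows from (S.2), because $\tilde w_i$ is $\mathcal F_i$-measurable.

The predictions are bounded, so (S.3) and (S.10) give
$$\sum_i\{f_i(\hat w)-f_i(\tilde w_i)\}^2\lesssim\psi_n+N_K.$$
By (1) and (S.3), we also have $\sum_i\{f_i(\hat w_i)-f_i(\hat w)\}^2\lesssim KS+N_K$. Part (ii) now follows from (i) and (S.1). ∎

### S.4 Proof of Theorem 3

Here $c$ denotes a positive absolute constant that may change from line to line. For $|t|\le1/3$, let $\pi_t$ be the distribution with density $\{1+t\operatorname{sgn}(y)\}/2$ on $[-1,1]$. Its best prediction is $\kappa(t)=t/2$ for squared loss and $\kappa(t)=t/(1+|t|)$ for absolute loss. In both cases $\kappa$ is odd, $|t|\le2|\kappa(t)|$, and Assumption 1 holds with the stated constants. The excess risk of a prediction $a$ is at least $\{a-\kappa(t)\}^2/3$.

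*Step 1: construction.* For an integer $1\le k\le S/2$, chosen in Step 3, put
$$q=\lfloor S/k\rfloor,\qquad\vartheta=\min\Big\{1,\Big(\frac{k^2\log q}{x^2}\Big)^{1/3}\Big\},\qquad m=\Big\lceil\frac K{5\vartheta}\Big\rceil,\qquad N=\Big\lfloor\frac n{2m}\Big\rfloor.$$
Since $\vartheta\ge0.8/x^2$, we have $m\le\lceil n/4\rceil\le n/2$. Thus $n/4\le Nm\le n/2$. Choose $N$ disjoint blocks of $m$ sites. For $i$ in block $b$, let $\chi_i$ be the product of the signs of the other responses in that block, with the empty product equal to 1.

Let $a_b=(a_{b1},\dots,a_{bS})^\top$, $b\le N$, have independent uniform $\pm1$ entries. Set $f_{s,i}=\vartheta a_{bs}\chi_i/6$ for $i$ in block $b$, and $f_{s,i}=0$ outside the blocks. Set $f^{[-i]}_{s,j}=0$ if $i$ and $j$ share a block, and $f^{[-i]}_{s,j}=f_{s,j}$ otherwise. Then
$$K_i\le1+(m-1)\vartheta/6\le1+K/30\le K.$$

Take $k$ disjoint groups of $q$ candidates. Draw $T_g$ uniformly from group $g$, independently over $g$, and put $w^\circ=k^{-1}\sum_g\mathbf e_{T_g}$. Define $t_b$ by $\kappa(t_b)=\vartheta a_b^\top w^\circ/6$, so that $|t_b|\le1/3$.

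Given $a$ and $T$, let the blocks be independent. Block $b$ has density $2^{-m}(1+t_bZ_b)$ on $[-1,1]^m$, where $Z_b$ is the product of its $m$ signs. Then $Y_i$ has conditional law $\pi_{t_b\chi_i}$ given the other responses. Hence $f_{0,i}=f_i(w^\circ)$ at every block site.

There are at least $n/2$ remaining sites. Give them independent responses with law $\pi_t$. Their total excess risk at the prediction 0 is continuous in $t$, vanishes at $t=0$, and is at least $n/216$ at $t=1/3$. Choose $t$ to make it equal to $\xi$. Then $\xi_n=\xi$, and every averaging rule has excess risk exactly $\xi$ on these sites.

*Step 2: the Bayes risk on the blocks.* Allow the rule to know $a$. Fix a block $b$, and let $O=(a_{b'},Z_{b'})_{b'\ne b}$. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a fair sign. Since the $T_g$ are independent, their mutual informations with $O$ satisfy
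$$\sum_gI(T_g;O)\le I(T;O)\le\sum_{b'}\mathbb Et_{b'}^2\le\frac{N\vartheta^2}{9k}\le\frac{5x^2\vartheta^3}{18k}\le\frac k2\log q.$$

Let $\bar P$ be the average over $g$ of the smallest error probability in estimating $T_g$ from $O$. Fano's inequality and concavity of the binary entropy $h_2$ give
$$h_2(\bar P)+\bar P\log q\ge\tfrac12\log q.$$
As $h_2(1/20)<0.2$ and $q\ge2$, this forces $\bar P\ge1/20$.

The joint density of all variables is at least $2/3$ times the density obtained by deleting the factor $1+t_bZ_b$. Under this modified law, the posterior of $T$ given $(a,Y)$ depends only on $O$. Moreover $a_b$ is independent of $O$, and the law of $(T,O)$ is unchanged. For $i$ in block $b$, therefore,
$$\mathbb E(\hat f_i-f_{0,i})^2\ge\frac{\vartheta^2}{54}\,\mathbb E\{a_b^\top\operatorname{cov}(w^\circ\mid O)a_b\}=\frac{\vartheta^2}{54k^2}\sum_g\mathbb E\Big\{1-\sum_s\Pr(T_g=s\mid O)^2\Big\}\ge\frac{\vartheta^2\bar P}{54k}.$$

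The Bayes excess risk on the blocks, averaged over $a$, is thus at least $cn\vartheta^2/k$. Fix a value of $a$ for which the Bayes risk is at least this large, and let $\mathcal P$ be the family indexed by $T$.

*Step 3: choice of $k$.* If $S\le x$, take $k=\lfloor S/2\rfloor$. Then $\vartheta\ge c(S/x)^{2/3}$, so $n\vartheta^2/k\ge c(K^2nS)^{1/3}$.

If $S>x$, put $l=\log(eS/x)$ and $k=\max\{1,\lfloor x/(2l^{1/2})\rfloor\}$. Then $x/(4l^{1/2})\le k\le\min(x,S/2)$. Hence $q\ge\max\{2,S/(2x)\}$, which gives $\log q\ge cl$ and $\vartheta\ge c$. Therefore $n\vartheta^2/k\ge cn\min(1,l^{1/2}/x)=c\psi_n$. ∎

### S.5 Proof of Theorem 4

Write $A(w)=\sum_sw_sA_s$, and let $f(w)$ and $f_0$ be the vectors of the $f_i(w)$ and $f_{0,i}$. Put
$$d(w)=f_0-f(w),\qquad z(w)=Y-f(w)=\varepsilon+d(w),\qquad\sigma_i^2=\mathbb E(\varepsilon_i^2\mid\mathcal F_i).$$
Thus $\mathcal C_n(w)=\|z(w)\|^2$. Given $Y$, draw $w$ and $v$ independently from $p\propto e^{-\eta\mathcal C_n}$, and denote the average over them by $\langle\cdot\rangle$. With $D=A(w)-A(v)$, define
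$$R=\mathbb E\langle\|d(w)\|^2\rangle,\qquad F=\mathbb E\langle\|D\|_{\rm F}^2\rangle,\qquad X=\mathbb E\langle\|D\varepsilon\|^2+\|D^\top\varepsilon\|^2\rangle,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. These quantities are finite. Put $U=R+F+X$. We show that $U$ controls the sensitivity of $p$ to single responses, and then that $U\lesssim R$.

*Step 1: sensitivity of the criterion.* Define
$$\tau_i^2=\operatorname{var}_p\big[\mathbf e_i^\top\{I-A(w)\}^\top z(w)\big]+\operatorname{var}_p\big[\|\{I-A(w)\}\mathbf e_i\|^2\big].$$
A variance is half the mean squared difference between two independent draws. For the first term we use
$$\{I-A(w)\}^\top z(w)-\{I-A(v)\}^\top z(v)=-D^\top\{\varepsilon+d(w)\}+\{I-A(v)\}^\top\{d(w)-d(v)\}.$$
For the second, the two squared norms differ by at most $2(1+L)\|D\mathbf e_i\|$. Hence
$$\sum_i\mathbb E\tau_i^2\lesssim U.\tag{S.11}$$

*Step 2: approximate integration by parts.* Let the vector $k$ have entries $k_i=a_i+\beta_iY_i$. Here $a_i(w,v)$ is $\mathcal F_i$-measurable for fixed $(w,v)$, and $\beta_i(w,v)$ is nonrandom and bounded. If $\mathbb E\langle\|k\|^2\rangle<\infty$, we claim that
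$$\Big|\mathbb E\Big\langle\varepsilon^\top k-\sum_i\sigma_i^2\beta_i\Big\rangle\Big|\lesssim\eta U^{1/2}\Big\{\mathbb E\Big\langle\|k\|^2+\sum_i\beta_i^2\Big\rangle\Big\}^{1/2}.\tag{S.12}$$

Fix $i$, and obtain $Y'$ by redrawing $Y_i$ from its conditional law. Given $\mathcal F_i$, the variables $Y_i$ and $Y_i'$ are independent and identically distributed. Primes denote quantities computed from $Y'$. Put $\delta=Y_i-Y_i'=\varepsilon_i-\varepsilon_i'$. Since $k_i=k_i'+\delta\beta_i$, conditional independence gives
$$\mathbb E(\varepsilon_i\langle k_i\rangle')=\mathbb E(\sigma_i^2\langle\beta_i\rangle')=\mathbb E(\sigma_i^2\langle\beta_i\rangle).$$
It therefore suffices to bound $\mathbb E|\varepsilon_i(\langle k_i\rangle-\langle k_i\rangle')|$.

Both $p$ and $p'$ are log-concave, and
$$\mathcal C_n(w)-\mathcal C_n'(w)=2\delta\,\mathbf e_i^\top\{I-A(w)\}^\top z(w)-\delta^2\|\{I-A(w)\}\mathbf e_i\|^2$$
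is quadratic in $w$. The same identity holds with $Y$ and $Y'$ exchanged. Let $\mathcal H$ be the $L_2$ distance between the square roots of $p\otimes p$ and $p'\otimes p'$. Lemma S.2 gives
$$\mathcal H\lesssim\eta(|\delta|+\delta^2)\min(\tau_i,\tau_i').$$

Put $\kappa_i=\langle k_i^2+\beta_i^2\rangle^{1/2}$. By the Cauchy–Schwarz inequality,
$$|\langle k_i\rangle-\langle k_i\rangle'|\le\mathcal H\big\{\langle k_i^2\rangle^{1/2}+(\langle k_i^2\rangle')^{1/2}\big\}\lesssim\eta(1+|\delta|)^3(\tau_i'\kappa_i+\tau_i\kappa_i').$$
Given $\mathcal F_i$, the two factors in $\tau_i'\kappa_i$ are independent, and so are those in $\tau_i\kappa_i'$. Assumption 3(ii) gives $\mathbb E\{\varepsilon_i^2(1+|\delta|)^6\mid\mathcal F_i\}\le C$. Applying the Cauchy–Schwarz inequality conditionally and then unconditionally,
$$\mathbb E|\varepsilon_i(\langle k_i\rangle-\langle k_i\rangle')|\lesssim\eta(\mathbb E\tau_i^2\,\mathbb E\kappa_i^2)^{1/2}.$$
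Summing over $i$ and using (S.11) proves (S.12).

*Step 3: bounding $U$ by $R$.* First take $k=D^\top\{f(w)-f(v)\}$. Then $\beta_i=(D^\top D)_{ii}\in[0,4L^2]$, $\sum_i\beta_i=\|D\|_{\rm F}^2$ and $\varepsilon^\top k=(D\varepsilon)^\top\{d(v)-d(w)\}$. Since $\sigma_i^2\ge\mu$, (S.12) gives
$$F\lesssim(XR)^{1/2}+\eta U.$$

Next put $\Omega=D^\top D+DD^\top$ and take $k=\Omega z(w)$. The $\beta_i$ are the diagonal entries of $\Omega\{I-A(w)\}$. They are bounded by $C$. The sum $\sum_i|\beta_i|$ is at most the nuclear norm of this matrix, and hence at most $C\|D\|_{\rm F}^2$. Also
$$\varepsilon^\top k=\varepsilon^\top\Omega\varepsilon+\varepsilon^\top\Omega d(w),\qquad\|\Omega\varepsilon\|^2\lesssim\varepsilon^\top\Omega\varepsilon,\qquad\mathbb E\langle\varepsilon^\top\Omega\varepsilon\rangle=X.$$
Since $\sigma_i^2\le L^{1/4}$, (S.12) gives
$$X\lesssim(XR)^{1/2}+F+\eta U.$$
The two bounds imply $U\lesssim(UR)^{1/2}+\eta U$. Therefore $U\lesssim R$ whenever $\eta\le\eta_0$, for a constant $\eta_0>0$ depending only on $\mu$ and $L$.

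*Step 4: conclusion.* Take $k=d(w)$, for which every $\beta_i$ is zero. Then (S.12) and Step 3 give $|\mathbb E\langle\varepsilon^\top d(w)\rangle|\lesssim\eta R$. We have
$$\mathcal C_n(w)-\|\varepsilon\|^2=\|d(w)\|^2+2\varepsilon^\top d(w),$$
so Lemma S.1(a) and (S.2) yield
$$R\le\xi_n+S/\eta+C\eta R.$$

Decrease $\eta_0$ so that $C\eta_0\le1/2$, and choose $\eta=\eta_0\{S/(S+\xi_n)\}^{1/2}$. Then $R-\xi_n$ and $S/\eta$ are both at most $C\{S+(S\xi_n)^{1/2}\}$.

Finally, (S.3) and Lemma S.1(a) give $\langle\|f(w)-f(\hat w)\|^2\rangle\le S/\eta$. By Minkowski's inequality, $\mathcal R_{\rm full}^{1/2}\le R^{1/2}+(S/\eta)^{1/2}$, which proves the first claim. The second follows from the second inequality in (S.3) and $\sum_ih_i\le S$. ∎

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

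Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Annals of Statistics* 35, 1931–1946.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* 64, 76–102.

Gao, P. and Qian, J. (2026). A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

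Koren, T. and Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. *Advances in Neural Information Processing Systems* 28.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* 188, 40–58.

Olshen, R. A. and Savage, L. J. (1970). A generalized unimodality. *Journal of Applied Probability* 7, 21–34.

Ordentlich, E. (2013). Denoising as well as the best of any two denoisers. *IEEE International Symposium on Information Theory*.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

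Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhang, X., Wan, A. T. K. and Zou, G. (2013). Model averaging by jackknife criterion in models with dependent data. *Journal of Econometrics* 174, 82–94.
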